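# The Optimal Rate of a Small-Memory TRNG under Adaptive Entropy-Preserving Switches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Collision counting certifies entropy in one pass and with very little memory, even if the source switches its distribution $t$ times. We determine how much can be extracted when the post-processing must also be one-pass and small. The generator has $s$ bits of state, a public seed and error $2^{-\lambda}$. The source has a known, fixed, non-uniform distribution $p$, and a switch only permutes its symbols. For $s\sim\kappa\lambda$ and $\log n\ll\lambda\ll t\le n$, where $n$ is the number of samples, we prove the following.

(a) If switches may depend on past samples, the optimal number of output bits per sample is the Rényi entropy $\mathbf H_{\kappa/(\kappa-1)}(p)$ for $\kappa\ge2$, and $\frac\kappa2\mathbf H_2(p)$ for $\kappa\le2$. In particular, collision entropy is the optimal rate at memory $2\lambda$.

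(b) A fixed-rate linear hash attains this rate. No generator does better, even if it adjusts its speed on-line and may discard its output after an arbitrary test of the whole input.

(c) For independent samples, if $p$ leaves half of the alphabet unused, the same formula holds up to $7\kappa$ bits per sample.

## 1 Introduction

### 1.1 Extracting Entropy with Small Memory

A true random number generator (TRNG) evaluates the entropy of a physical source and then compresses the samples to nearly uniform bits. Skorski [Sko16] showed that the first stage can be very cheap. Counting collisions between neighbouring samples gives a provable lower bound on the collision entropy $\mathbf H_2$ of independent samples, and the order of its error is unaffected by $O(\sqrt n)$ changes of distribution. Universal hashing then yields about $\mathbf H_2$ bits per sample.

This seems to leave much room for improvement. With unlimited memory, a long independent stream can be extracted at its Shannon entropy $\mathbf H_1$, which can exceed $\mathbf H_2$ by any amount. However, the estimator is meant for small devices, where the second stage is short of memory too.

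> **Problem:** How many bits per sample can a one-pass TRNG with $s$ bits of memory produce, if it must stay secure when the source switches? Can a better entropy estimator take it beyond collision entropy?

Some promise on the switches is necessary: against $t$ arbitrary switches, a constant rate needs memory $\Omega(t)-O(\log n)$ (Section 5). We therefore study switches that only relabel the symbols. These preserve every entropy of the distribution, so they are a particularly mild model in which to prove impossibility.

### 1.2 Related Works

Without a memory limit, Hayashi [Hay13] showed that universal hashing of $X$ to $m$ bits has error at most $3\cdot2^{-\rho(\mathbf H_\alpha(X)-m)}$, where $1<\alpha\le2$ and $\rho=1-1/\alpha$. He proved this exponent tight for strongly universal hashing of i.i.d. sources above a critical rate. He also showed that extractors tailored to a known source can do better. For recent work on optimal exponents see [RC26].

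One-pass extractors for general weak sources need space close to their output length [BRST02]. Reshef and Vadhan [RV13] give lower bounds for a class of streaming extractors for bit-fixing sources. Dodis et al. [DGSX21] study linear accumulation of independent samples into a pool. Draper and Saad [DS26] prove space lower bounds for the reverse task, sampling from fair bits. Seeded TRNGs in changing environments go back to [BST03]. I am not aware of an earlier tight trade-off between rate, memory and error for switching sources, including Santha–Vazirani sources [SV86].

The construction below combines Hayashi's truncation argument with the analysis of random convolutional codes [Vit67, For74]. Its rate is an analogue of Viterbi's bound, with $\mathbf H_2$ in the role of the cutoff rate. Rényi entropies also govern buffer overflow in source coding [Jel68]. The main new ingredient here is the converse.

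### 1.3 Our Contributions

For $\kappa>0$ put

$$R^*(p,\kappa)=\begin{cases}\frac{\kappa}{2}\,\mathbf H_2(p), & \kappa\le 2,\\[2pt] \mathbf H_{\kappa/(\kappa-1)}(p), & \kappa\ge 2.\end{cases}$$

In the regime stated in the abstract we obtain:

(a) **Exact rate.** Against adaptive relabellings the optimal rate is $R^*(p,\kappa)$ (Theorem 1). Algorithm 1 attains it. The finite-length bounds are Theorems 2 and 3.

(b) **Estimation does not help.** The converse lets the generator know $p$, write at data-dependent times, and reject after a final test with unlimited memory. It has to produce output only when the source is i.i.d. with law $p$.

(c) **Independent samples.** In the non-adaptive model of [Sko16], the optimum lies between $R^*$ and $R^*+7\kappa$, provided $p$ vanishes on half of the alphabet (Theorem 4). At memory $2\lambda$, nothing beats $\mathbf H_2$ by more than $4.2$ bits per sample.

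| $\kappa$ | 1 | 2 | 4 | 8 | $\to\infty$ |
|---|---|---|---|---|---|
| $R^*(p,\kappa)$ | 0.143 | 0.286 | 0.383 | 0.428 | 0.469 |

**Table 1** Optimal rates for $p=(0.9,0.1)$ under adaptive switches.

Suppose the variance $V$ of $\log p(X)$ is positive. Then $R^*=\mathbf H_1-\frac{V\ln2}{2\kappa}+O(\kappa^{-2})$ for large $\kappa$. For comparison, applying [Hay13] to separate blocks with $s$-bit outputs guarantees the rate $\max_\alpha \mathbf H_\alpha/(1+\frac1{\kappa\rho})$, which misses $\mathbf H_1$ by order $\kappa^{-1/2}$.

### 1.4 Our Techniques

A generator that writes more than $s$ bits during a short window of samples makes its output depend on that window. The attacker relabels the window at random, which hides an unusually likely set of input strings inside it.

The obstacle is that the generator may notice the attack and pause. We overcome it by majorization: the relabellings can be chosen so that a random hidden string is distributed exactly as honest data. We follow one such string by size-biasing, as in the spine method for branching processes [LPP95]. Khintchine's inequality then shows that its contribution to the error cannot be cancelled.

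### 1.5 Organization

Section 2 contains the model and standard tools. Section 3 proves the exact rate. Sections 4 and 5 treat independent samples and arbitrary switches.

## 2 Preliminaries

Logarithms are binary and $n\ge2$. The distribution $p$ on a finite alphabet $\mathcal X$ is neither uniform on $\mathcal X$ nor a point mass. Its support is $S$, and $p_{\min}=\min_S p$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $p$. We write $(i,j]=\{i+1,\dots,j\}$.

### 2.1 Entropy Notions

The Rényi entropy is $\mathbf H_\alpha(p)=\frac1{1-\alpha}\log\sum_x p(x)^\alpha$, and $\mathbf H_1$ is the Shannon entropy. To an order $\alpha\in(1,2]$ we always attach

$$\rho=1-\frac1\alpha,\qquad Q(x)=\frac{p(x)^\alpha}{\sum_u p(u)^\alpha}.$$

Substitution gives

$$\frac{p(x)}{Q(x)}=\left(Q(x)\,2^{\mathbf H_\alpha(p)}\right)^{-\rho}\qquad(x\in S).\tag{1}$$

### 2.2 Sources and Generators

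▶ **Definition 1** (Sources). A *relabelling* of $p$ is $p\circ\pi$ for a permutation $\pi$ of $\mathcal X$. In a *$(p,t)$-source* $X_1,\dots,X_n$, the law of each $X_i$ given the past is a relabelling of $p$, and this law changes at most $t$ times along every sample path. The source is *independent* if these laws do not depend on the past. The *honest* source is i.i.d. with law $p$.

For a binary alphabet and $t=n$, the mixtures of $(p,t)$-sources are the Santha–Vazirani sources.

▶ **Definition 2** (Generators). A *generator with memory $s$* has at most $2^s$ states and a seed $Z$ independent of the source. In step $i$, a function of $i$, $Z$, the state and $X_i$ determines the next state and a possibly empty word, which is appended to a write-only tape.

At the end, an arbitrary function of $Z$ and the entire input accepts or rejects. It may accept only if the tape holds at least $m$ bits. The output $Y$ consists of the first $m$ bits on acceptance, and is $\bot$ otherwise.

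Thus the read-only seed and the clock are not counted as memory.

▶ **Definition 3** (Security). The *error vector* on a source is

$$\Big(\Pr[Y=y\mid Z]-2^{-m}\Pr[Y\ne\bot\mid Z]\Big)_{y\in\{0,1\}^m}.$$

The *error* is its expected $\ell_1$ norm. A generator is *$\epsilon$-secure* for a class of sources if its error is at most $\epsilon$ on each of them. It is *productive* if it accepts the honest source with probability at least $1/2$.

For each seed, the honest source gives at most $|S|^n$ accepted outputs. A productive generator therefore has error at least $1-|S|^n2^{-m}$ on it, so

$$\epsilon\le1/2\quad\Longrightarrow\quad m\le n\log|S|+1.\tag{2}$$

### 2.3 Useful Inequalities

▶ **Lemma 1** (Khintchine's inequality [Sza76]). For independent uniform signs and real coefficients, $\mathbf E|\sum_a\sigma_ac_a|\ge2^{-1/2}\|c\|_2$. Consequently

$$\mathbf E\Big|\sum_{a\in S^r}c_a\prod_{l=1}^r\sigma_{l,a_l}\Big|\ge2^{-r/2}\|c\|_2 .$$

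The second claim follows by induction on $r$, using $\mathbf E(\sum_u B_u^2)^{1/2}\ge(\sum_u(\mathbf E|B_u|)^2)^{1/2}$.

▶ **Lemma 2** (Disguise). There is a random permutation $\pi$ of $S$ with $\mathbf E\,Q(\pi(u))=p(u)$ for every $u\in S$.

*Proof.* Order $S$ so that $p$ is non-increasing. Then $Q/p$ is non-increasing, so $Q$ majorizes $p$. By the theorems of Hardy–Littlewood–Pólya and Birkhoff [MOA11], a vector majorized by $Q$ is a convex combination of permutations of $Q$. ◀

## 3 Main Result

Asymptotic statements refer to the regime

$$p,\kappa\text{ fixed},\quad \lambda\to\infty,\quad s=(\kappa+o(1))\lambda,\quad \log n=o(\lambda),\quad\lambda=o(t),\quad t\le n.\tag{3}$$

An example is $t=\lfloor\sqrt n\rfloor$ and $\lambda=\log^2n$.

▶ **Theorem 1** (The optimal rate). In regime (3), the largest $m/n$ attained by a productive generator with memory $s$ that is $2^{-\lambda}$-secure for all $(p,t)$-sources converges to $R^*(p,\kappa)$.

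This follows from two finite-length results. Put

$$\bar s=s+\log\big(16n^2(m+1)^2\big).$$

When (2) applies, $\bar s=s+O(\log n)$.

▶ **Theorem 2** (Lower bounds). Let a productive generator with memory $s$ be $\epsilon$-secure for all $(p,t)$-sources, where $t\le n$.

(a) If an integer $1\le b<t$ satisfies $m/\lceil n/b\rceil\ge\bar s+1$, then $\epsilon\ge cn^{-2}\,2^{-b\mathbf H_2(p)/2}$.

(b) Let $\alpha\in(1,2]$ and $t\ge C(s+\log n)/\rho^2$. If $m\ge n\mathbf H_\alpha(p)+s+C\rho^{-1}\log n$, then $\epsilon\ge n^{-C}2^{-\rho s}$.

For the construction, encode the symbols as distinct bit strings.

**Algorithm 1: Sliding-Pool Hash**

```
Data: samples x_1,...,x_n; a rate R > 0 with s >= R + 1
Seed: independent uniform F_2-linear maps g_1,...,g_n into {0,1}^s
1  pool <- 0^s
2  for i = 1,...,n do
3      pool <- pool XOR g_i(x_i)
4      shift floor(iR) - floor((i-1)R) bits out of the pool,
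       and shift in as many zeros at the other end
Result: the bits shifted out, except the first s
```

▶ **Theorem 3** (Construction). Let $\alpha\in(1,2]$, and suppose each $X_i$ has $\mathbf H_\alpha$-entropy at least $h$ given every past. If $R\le h$ and $m=\lfloor nR\rfloor-s\ge1$, then Algorithm 1 outputs $m$ bits with error at most

$$4n^2\,2^{-\rho(hs/R-h-1)}.$$

*Proof of Theorem 1.* For $\kappa>2$, apply Theorem 3 with $1/\kappa<\rho\le1/2$ and $R=h=\mathbf H_\alpha(p)$. For $\kappa\le2$, apply it with $\alpha=2$, $h=\mathbf H_2(p)$ and any $R<\kappa h/2$. In both cases the error is eventually below $2^{-\lambda}$, and $m/n\to R$. These rates come arbitrarily close to $R^*$.

Conversely, suppose $m/n\ge R>0$ along a subsequence. Theorem 2(a) applies with some $b=(1+o(1))s/R$ and gives $R\le\kappa\mathbf H_2(p)/2$. If $\kappa\ge2$, Theorem 2(b) gives $R\le\mathbf H_\alpha(p)$ for every fixed $\rho<1/\kappa$. Let $\rho\uparrow1/\kappa$. ◀

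### 3.1 The Output Depends on Short Windows

Dependence on the seed is left implicit, and expectations include the seed. For $I\subseteq(0,n]$ and $a\in\mathcal X^I$, let $f_I(a,y)$ be the probability of output $y\in\{0,1\}^m$ when the samples in $I$ are set to $a$ and the others are honest. The corresponding error vector is

$$e_I(a,y)=f_I(a,y)-2^{-m}\sum_{y'}f_I(a,y').$$

The subtracted term lies in $[0,2^{-m}]$.

In an honest run, put $\Phi_I=2^mf_I(X_I,Y)$, with $\Phi_I=0$ if $Y=\bot$. Since $e_I\ge f_I/2$ wherever $2^mf_I\ge2$,

$$\Pr[\Phi_I\ge2]\le2\,\mathbf E\|e_I(X_I,\cdot)\|_1.\tag{4}$$

Let $\ell_i$ be the tape length after $i$ steps, capped at $m$.

▶ **Lemma 3.** In an honest run of a productive generator, with probability at least $7/16$ we have $Y\neq\bot$ and

$$\log\Phi_{(i,j]}\ge\ell_j-\ell_i-\bar s\qquad\text{for all }0\le i<j\le n.\tag{5}$$

Consequently, for each $1\le b\le n$ there is a fixed interval $W$ of length $b$ with

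$$\Pr\Big[\log\Phi_W\ge \frac m{\lceil n/b\rceil}-\bar s\Big]\ge\frac1{4n}.\tag{6}$$

If $m/\lceil n/b\rceil\ge\bar s+1$, this interval satisfies

$$\mathbf E\|e_W(X_W,\cdot)\|_1\ge\frac1{8n}.\tag{7}$$

*Proof.* Fix the seed, $i$, $j$, the value $a$ of $X_{(i,j]}$, and $L\in\{0,\dots,m\}$. The word written during $(i,j]$ is determined by the state at time $i$. So if $\ell_j-\ell_i=L$ and $Y\ne\bot$, then $Y$ contains one of $2^s$ words of length $L$ at one of at most $m+1$ positions.

There are at most $(m+1)2^{s+m-L}$ such strings $y$. Those with $2^mf_{(i,j]}(a,y)<2^{L-\bar s}$ have total conditional probability at most $(m+1)2^{s-\bar s}$. Summing over $L,i,j$, the probability of accepting while (5) fails is at most $1/16$.

For (6), cover $(0,n]$ by $\lceil n/b\rceil$ intervals of length $b$. In an accepted run, $\ell$ grows by at least $m/\lceil n/b\rceil$ on one of them. Finally, (7) follows from (4) and (6). ◀

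### 3.2 The Attack

Fix $\alpha$, a starting time $i\ge 0$ and a depth $j\ge0$, with $i+j<n$ and $j+2\le t$. For a string $a$, write $f(a,y)$ and $e(a,y)$ for the quantities on the interval $(i,i+|a|]$.

Place an independent copy $\pi_a$ of the permutation from Lemma 2 at every node $a$ of the tree $S^{<j}$. For strings over $S$ of length at most $j$ define

$$w(a)=\prod_l p\big(\pi_{a_{<l}}(a_l)\big),\qquad q(a)=\prod_l Q\big(\pi_{a_{<l}}(a_l)\big),$$

$$D(a,y)=\max_{u,v\in\mathcal X}|e(au,y)-e(av,y)|.$$

Both $w$ and $q$ are distributions on $S^j$, and $\mathbf E\,q(a)=\prod_lp(a_l)$. Since $e(a,y)=\sum_vp(v)e(av,y)$, we also have

$$|e(au,y)-e(a,y)|\le D(a,y).\tag{8}$$

▶ **Lemma 4.** If the generator is $\epsilon$-secure for all $(p,t)$-sources, then

$$G_{i,j}:=\mathbf E\sum_y\Big(\sum_{a\in S^j}w(a)^2D(a,y)^2\Big)^{1/2}\le C\epsilon.$$

*Proof.* Take $u,v$ with $p(u)\ne p(v)$, and let $p'$ be $p$ with these two symbols exchanged. Given the tree and signs $(\sigma_a)_{a\in S^j}$, consider the following source:

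1. It is honest for $i$ steps.
2. It then produces $a\in S^j$ with probability $w(a)$.
3. Its next sample has law $p$ if $\sigma_a=1$, and law $p'$ otherwise.
4. It is honest afterwards.

This is a $(p,j+2)$-source. The error vectors for $\sigma$ and $-\sigma$ differ by

$$(p(u)-p(v))\sum_a\sigma_aw(a)\big(e(au,\cdot)-e(av,\cdot)\big),$$

so this vector has expected $\ell_1$ norm at most $2\epsilon$. Averaging over the tree and the signs, Lemma 1 proves the claim with $|e(au,y)-e(av,y)|$ in place of $D(a,y)$.

Since $p$ is not uniform, two symbols of equal probability can be compared through a third symbol of different probability. Hence $D$ is at most the sum of these absolute differences over pairs with $p(u)\ne p(v)$. The triangle inequality in $\ell_2$ finishes the proof. ◀

### 3.3 Proof of Theorem 2

**Part (a).** Take $\alpha=2$, and let $W=(i,i+b]$ satisfy (7). For $j<b$ and $a\in S^j$ we have $w(a)^2=2^{-j\mathbf H_2(p)}q(a)$. By Jensen's inequality,

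$$G_{i,j}\ge2^{-j\mathbf H_2(p)/2}\,\mathbf E\sum_{a,y}q(a)D(a,y)=2^{-j\mathbf H_2(p)/2}\,\mathbf E\|D(X_{(i,i+j]},\cdot)\|_1,$$

where $X$ is honest. Telescoping with (8) and applying Lemma 4 gives

$$\frac1{8n}\le\epsilon+\sum_{j<b}\mathbf E\|D(X_{(i,i+j]},\cdot)\|_1=O\big(n\,2^{b\mathbf H_2(p)/2}\epsilon\big).$$

**Part (b).** We may assume $\epsilon\le1/32$. If $p$ is constant on $S$, the hypothesis on $m$ contradicts (2), so assume that it is not. Put

$$H=\mathbf H_\alpha(p),\qquad\gamma=1-\max Q,\qquad\theta=\big(2^{\bar s+1}/\gamma\big)^{-\rho},\qquad\beta=\sum_x\sqrt{p(x)Q(x)}.$$

Then $\gamma\ge c$ uniformly in $\alpha$. The function $\psi(x)=\ln\sum_{u\in S} p(u)^x$ has $\psi''\ge c$ on $[1,2]$. Therefore

$$\ln\beta=\psi\big(\tfrac{1+\alpha}2\big)-\tfrac12\big(\psi(1)+\psi(\alpha)\big)\le-c\rho^2/8.$$

By the hypothesis on $t$, there is an integer $1\le b<t$ with $n\theta^{-1/2}\beta^b\le1/16$.

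*Step 1: a hidden string in the honest run.* Take i.i.d. copies $\pi_l$ of the permutation in Lemma 2, and independent symbols $U_l\sim Q$. Then $X_l=\pi_l^{-1}(U_l)$ is the honest source. For an interval $I$ let

$$q_I=\prod_{l\in I}Q(U_l),\qquad\Lambda_I=\prod_{l\in I}\frac{p(U_l)}{Q(U_l)}.$$

We have $\mathbf E\Lambda_I=1$ and $\mathbf E\sqrt{\Lambda_I}=\beta^{|I|}$. By (1),

$$\log q_I=-|I|H-\rho^{-1}\log\Lambda_I.\tag{9}$$

By (4), Markov's inequality and union bounds, each of the following fails with probability at most $1/16$:

- $\Phi_\emptyset<2$;
- $\Lambda_{(i,n]}\le16n$ for all $i<n$;
- $\Lambda_I\le\theta$ for all intervals $I$ of length $b$.

So with probability at least $1/4$, the run is accepted and satisfies (5) and all three conditions. Consider such a run.

*Step 2: choosing the window.* Let $i\in\{0,\dots,n\}$ minimize $\ell_i-iH$. Since $\ell_0=0$ and $\ell_n=m>nH$, we have $i<n$. Abbreviate the index $(i,i+j]$ to $j$, and put $V_j=\Phi_jq_j$.

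Let $\tau$ be the first $j$ with $\Lambda_j\le\theta$, or $n-i$ if there is none. Then $1\le\tau\le b$. By (5) and (9),

$$\log V_\tau\ge(\ell_{i+\tau}-\ell_i-\tau H)-\bar s-\rho^{-1}\log\Lambda_\tau .$$

The bracket is non-negative by the choice of $i$. So if $\Lambda_\tau\le\theta$, then $V_\tau\ge2/\gamma$. Otherwise $i+\tau=n$, the bracket is at least $m-nH$, and $\Lambda_\tau\le16n$. The hypothesis on $m$ then gives $V_\tau\ge2/\gamma$ as well.

Since $V_0<2$, the maximum of $V_0,\dots,V_\tau$ is attained at some index $j+1$ with $0\le j<\tau$. This has three consequences.

- Since $j<\tau$, we have $\Lambda_j>\theta$.
- We have $\Phi_j\le(1-\gamma)\Phi_{j+1}$ and $\Phi_{j+1}\ge2/\gamma$. By (8),
 $$2^mD(X_{(i,i+j]},Y)\ge\Phi_{j+1}-\Phi_j-1\ge\gamma\Phi_j/2.$$
- Since $f(a,y)\ge p_{\min}f(au,y)$ for $u\in S$, we have $V_j\ge p_{\min}V_{j+1}\ge p_{\min}V_l$ for all $l\le j$.

There are at most $n^2$ pairs $(i,j)$. We can therefore *fix* a pair, with $j<b$ and $i+j<n$, for which the following event has probability at least $1/(4n^2)$. Here $A=X_{(i,i+j]}$.

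$$Y\ne\bot,\qquad\Lambda_j\ge\theta,\qquad D(A,Y)\ge\tfrac\gamma2f(A,Y),\qquad V_l\le V_j/p_{\min}\ \text{ for all } l\le j.\tag{10}$$

*Step 3: planting the run in the tree.* Place $\pi_{i+1},\dots,\pi_{i+j}$ at the nodes along the path $A$, and fresh independent permutations at all other nodes. Given $\pi_l$, the sample $X_l$ has law $Q\circ\pi_l$. Hence the tree has the law used in Section 3.2, and given the tree and the seed,

$$\Pr[A=a,\,Y=y]=q(a)f(a,y).\tag{11}$$

Moreover, $w(A)/q(A)=\Lambda_j$ and $V_l=2^mq(A_{\le l})f(A_{\le l},Y)$.

Let $N(y)=\sum_{a\in S^j}q(a)f(a,y)$. Condition on everything except the fresh permutations. For $l<j$ and $u\in S\setminus\{A_{l+1}\}$, Lemma 2 shows that the strings beginning with $A_{\le l}u$ contribute to $N(Y)$ an expected amount

$$q(A_{\le l})\,Q(\pi_{i+l+1}(u))\,f(A_{\le l}u,Y).$$

The sum over $u$ is at most $q(A_{\le l})f(A_{\le l},Y)/p_{\min}$. Now sum over $l$ and add the term $a=A$. On the event (10), the conditional mean of $N(Y)$ is at most $np_{\min}^{-2}\,q(A)f(A,Y)$.

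Put $K=2np_{\min}^{-2}$, and call $(a,y)$ *good* if

$$w(a)\ge\theta q(a),\qquad D(a,y)\ge\tfrac\gamma2f(a,y),\qquad N(y)\le Kq(a)f(a,y).$$

By Markov's inequality, $(A,Y)$ is good with probability at least $1/(8n^2)$.

*Step 4: conclusion.* If some pair $(a,y)$ is good, keeping only its term gives

$$\Big(\sum_{a'}w(a')^2D(a',y)^2\Big)^{1/2}\ge\frac{\theta\gamma}{2K}N(y)\ge\frac{\theta\gamma}{2K}\sum_{a':\,(a',y)\text{ good}}q(a')f(a',y).$$

Sum over $y$, take expectations and use (11). We obtain $G_{i,j}\ge\theta\gamma/(16Kn^2)$. By Lemma 4, $\epsilon\ge c\theta n^{-3}\ge n^{-C}2^{-\rho s}$. ◀

### 3.4 Proof of Theorem 3

Number the bits in the order in which they leave the pool. For $s<k\le\lfloor nR\rfloor$, bit $k$ receives contributions from the steps

$$\Gamma(k)=\{i:\ k-s\le(i-1)R<k\}.$$

This is a non-empty interval in $(0,n]$ of length at least $s/R-1$.

Call an interval $I$ *long* if it contains some $\Gamma(k)$. A long interval contains $\Gamma(k)$ for at most $R(|I|+1)-s+1$ values of $k$. Put

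$$M_I=2^{R(|I|+1)-s+1},\qquad\eta=2^{-\rho(hs/R-h-1)}.$$

We may assume $n\eta\le1$, since the error never exceeds $2$. From $R\le h$ and $|I|\ge s/R-1$ we get

$$M_I2^{-h|I|}\le2^{h+1-hs/R}=\eta^{\alpha/(\alpha-1)}.\tag{12}$$

*Truncation.* Let $P$ be the law of $X_I$ given any values of the earlier samples. Induction on $|I|$ gives $\sum_aP(a)^\alpha\le2^{-(\alpha-1)h|I|}$.

Call a sequence $x$ *light on $I$* if $P(x_I)\le\eta/M_I$, where $P$ is conditioned on the earlier entries of $x$. Call it *light* if this holds on every long interval. By Markov's inequality and (12),

$$\Pr[X\text{ is not light on }I]\le\big(M_I2^{-h|I|}/\eta\big)^{\alpha-1}\le\eta.$$

So the sequences that are not light contribute at most $2n^2\eta$ to the error.

*The light part.* Let $\nu(y)=\Pr[Y=y,\ X\text{ light}\mid Z]$. For a non-empty set $T$ of output positions, put

$$\hat\nu(T)=\sum_y\nu(y)(-1)^{\sum_{k\in T}y_k},\qquad\Gamma(T)=\bigcup_{k\in T}\Gamma(k).$$

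The maps $g_i$ are independent, and $g_i(x)\oplus g_i(x')$ is uniform for $x\ne x'$. Hence, for an independent copy $X'$ of the source,

$$\mathbf E\,\hat\nu(T)^2=\Pr[X,X'\text{ are light and agree on }\Gamma(T)].$$

Split $\Gamma(T)$ into maximal intervals. Each of them is long. On such an interval $I$, let $P,P'$ be the conditional laws given the two pasts. By Cauchy–Schwarz and (12), the conditional probability that the copies agree on $I$ and are both light on $I$ is at most

$$\Big(\frac\eta{M_I}\Big)^{2-\alpha}\sum_a\big(P(a)P'(a)\big)^{\alpha/2}\le\Big(\frac\eta{M_I}\Big)^{2-\alpha}2^{-(\alpha-1)h|I|}\le\frac{\eta^2}{M_I}.$$

These bounds multiply when the intervals are exposed from left to right. A given family of maximal intervals arises from at most $\prod_IM_I$ sets $T$. Therefore

$$\sum_{T\ne\emptyset}\mathbf E\,\hat\nu(T)^2\le(1+\eta^2)^{n^2}-1\le2n^2\eta^2.$$

By Parseval and Cauchy–Schwarz, the light part contributes at most $\sqrt2\,n\eta$. The total error is at most $4n^2\eta$. ◀

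▶ **Remark** (Shorter seeds). One may restart the algorithm every $n_0$ samples with the same seed. Given all earlier samples, the next block satisfies the hypothesis and the seed is still uniform. So the errors of the blocks add up, and the rate drops by at most $(s+1)/n_0$.

## 4 Application to Independent Sources

The attack of Section 3 reacts to past samples, which the model of [Sko16] does not allow. We now remove this dependence, at a cost that does not grow with the alphabet.

▶ **Theorem 4.** Suppose $|S|\le|\mathcal X|/2$. In regime (3), let productive generators with memory $s$ be $2^{-\lambda}$-secure for all independent $(p,t)$-sources. Then

(a) $\limsup m/n\le\frac\kappa2\mathbf H_2(p)+2.1\kappa$;

(b) if $\kappa\ge2$, also $\limsup m/n\le\mathbf H_{\kappa/(\kappa-1)}(p)+7\kappa$.

*Proof.* Let $\|v\|_*$ be the least value of $\sum_r|c_r|$ over all ways of writing $v=\sum_rc_rp_r$ with relabellings $p_r$ of $p$. Call a real vector $v$ on $S$ *dominated* if $|v(u)|\le p(\iota(u))$ for some injection $\iota$ of its support into $S$.

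We claim that dominated vectors have $\|v\|_*\le3$. By convexity we may assume $|v(u)|=p(\iota(u))$ on the support. Let $\omega$ be the uniform distribution on $\mathcal X\setminus S$. Complete the positive part $v^+$ to a relabelling by placing the unused masses of $p$ at random distinct symbols outside $S$. Averaging shows that $v^++(1-\|v^+\|_1)\omega$ has norm at most $1$. The same holds for the negative part $v^-$, and for $\omega$ itself. The vector $v$ is a combination of these three vectors with coefficients in $[-1,1]$, which proves the claim.

Let $W$ be an interval of length $b<t$, and let $J\subseteq W$. Take i.i.d. non-negative random vectors $(\xi_l)_{l\in J}$ on $S$ with $\mathbf E\max_\sigma\|\sigma\xi_l\|_*\le B$. Here $B\ge1$, and $\sigma$ ranges over coordinatewise sign changes. Write $\xi(a)=\prod_l\xi_l(a_l)$.

Relabelling the positions in $J$ uses at most $b+1\le t$ switches. The error vector is linear in the law of each sample. Expand each randomly signed $\xi_l$ into relabellings, and apply security and Lemma 1. This gives

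$$\mathbf E\sum_y\Big(\sum_{a\in S^J}\xi(a)^2e_J(a,y)^2\Big)^{1/2}\le(\sqrt2B)^b\,2^{-\lambda}.\tag{13}$$

From now on, suppose $m/n\ge R>0$ along a subsequence.

**Part (a).** Choose $b=(1+o(1))s/R$ and $J=W$ so that (7) holds. Take $\xi_l=p\circ\pi_l$, with $\pi_l$ from Lemma 2 for $\alpha=2$. Then we may take $B=3$. As in Theorem 2(a), Jensen's inequality bounds the left side of (13) below by $2^{-b\mathbf H_2(p)/2}/(8n)$. The claim follows because $\log(3\sqrt2)<2.1$.

**Part (b).** Take $\rho=1/\kappa$ and $\Delta=\sum_{x\in S}Q(x)\log\frac{Q(x)}{p(x)}$. By (1),

$$\mathbf H_\alpha(p)=\mathbf H_1(Q)+\kappa\Delta.$$

We may therefore assume $R>\mathbf H_1(Q)$.

*Step 1: the random vectors.* Number $S=\{1,2,\dots\}$ so that $p$ is non-increasing. Independently for each $l$ and $u\in S$, give the pair $(l,u)$ the *mark* $x\in S$ with probability $\min(p(u),p(x))$. With the remaining probability it has no mark. If its mark is $x$, put

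$$\xi_l(u)=\max(p(u),p(x)),\qquad\zeta_l(u)=\xi_l(u)\frac{Q(x)}{p(x)}\ge Q(x).$$

Both are zero if there is no mark. Then

$$\mathbf E\big[\xi_l(u)\mathbf 1\{(l,u)\text{ has mark }x\}\big]=p(u)p(x),\qquad\mathbf E\,\zeta_l(u)=p(u).\tag{14}$$

To bound $B$, fix $l$ and let $F(r)$ count the marks that are at most $r$. Its mean and variance are at most $r$. For $L=\max_{r\ge1}F(r)/r$, rounding $r$ up to a power of two gives

$$\mathbf EL\le2+2\Big(\sum_{d\ge0}4^{-d}\operatorname{Var}F(2^d)\Big)^{1/2}<5.$$

Sort the marked symbols by increasing mark, and deal them cyclically into $\lceil L\rceil$ piles. The $r$-th symbol of a pile has mark at least $r$. So the vector $u\mapsto p(\text{mark of }u)$ is dominated on each pile. Every signing of $\xi_l$ is thus a sum of $1+\lceil L\rceil$ dominated vectors, and we may take $B=21$.

*Step 2: choosing $J$.* Fix $\delta>0$, put $b=\lceil(1+\delta)s/(R-\mathbf H_1(Q))\rceil$, and take $W$ from (6). Independently of the honest run, draw i.i.d. symbols $U_l\sim p$. For $I\subseteq W$ put $V_I=\Phi_I\prod_{l\in I}Q(U_l)$.

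By Stirling's formula, $U_W$ has a prescribed empirical distribution on $S$ within $O(1/b)$ of $Q$ with probability $2^{-b\Delta-o(\lambda)}$. If this happens together with the event in (6), then

$$\log V_W\ge b(R-\mathbf H_1(Q))-s-o(\lambda)\ge1.$$

Take a subset of $W$ maximizing $V_I$. There are $2^b$ subsets, so for some fixed $J$ the event

$$\mathcal E=\{\Phi_J\ge2\ \text{ and }\ V_I\le V_J\text{ for all }I\subseteq J\}$$

has probability at least $2^{-b(\Delta+1)-o(\lambda)}$.

*Step 3: planting.* For $l\in J$, give $(l,X_l)$ the mark $U_l$, and draw all other marks as in Step 1. By (14), the joint law of the seed, the marks and $(X_J,Y)=(a,y)$ is the original law of the seed and marks, weighted by $\xi(a)f_J(a,y)$.

Define the products $\zeta(a)$ in the same way as $\xi(a)$, and let $N(y)=\sum_{a\in S^J}\zeta(a)f_J(a,y)$. Group the strings $a$ by the set $I$ on which they agree with $X_J$. On $\mathcal E$, the mean of $N(Y)$ over the unplanted marks is at most

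$$\sum_{I\subseteq J}\zeta(X_I)f_I(X_I,Y)\le2^b\zeta(X_J)f_J(X_J,Y).$$

This inequality uses $V_I\le V_J$ and $Q(U_l)\le\zeta_l(X_l)$.

Call $(a,y)$ *good* if $2^mf_J(a,y)\ge2$ and $0<N(y)\le2^{b+1}\zeta(a)f_J(a,y)$. By Markov's inequality, the planted pair is good with probability at least $\Pr[\mathcal E]/2$. Under the original law, this says that

$$\mathbf E\sum_{(a,y)\text{ good}}\xi(a)f_J(a,y)\ge\Pr[\mathcal E]/2.$$

Each $y$ has at most $2^{b+1}$ good partners, and $e_J\ge f_J/2$ on good pairs. By Cauchy–Schwarz, the left side of (13) is at least $2^{-(b+1)/2}\Pr[\mathcal E]/4$. Therefore

$$\lambda\le b(\Delta+2+\log21)+o(\lambda)\le b(\Delta+7)+o(\lambda).$$

Letting $\delta\to0$ gives $R\le\mathbf H_1(Q)+\kappa(\Delta+7)=\mathbf H_\alpha(p)+7\kappa$. ◀

▶ **Example** (The cost of switches). Let $p$ give mass $1/2$ to one symbol and spread the rest evenly over $2^d$ others, in an alphabet of size $2^{d+2}$. Without switches, writing out the Huffman codewords needs no state and approaches the Shannon rate $1+d/2$. With independent entropy-preserving switches and $\kappa\ge2$, Theorem 4 limits the rate to $8\kappa$ for every $d$, because $\mathbf H_{\kappa/(\kappa-1)}(p)\le\kappa$.

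▶ **Remark** (Some additive term is necessary). Let $p$ be uniform on two symbols of a larger alphabet. On an independent $(p,t)$-source, every Fourier coefficient of the output of Algorithm 1 lies in $\{0,\pm1\}$. For $R\le1$, the counting in Section 3.4 then bounds the error by

$$\sum_{T\ne\emptyset}2^{-|\Gamma(T)|}\le(1+2^{2-s/R})^{n^2}-1.$$

So the rate $\min(1,\kappa)$ can be approached, and this exceeds $R^*=\kappa/2$ when $\kappa<2$.

## 5 Application to Arbitrary Switches

The estimator of [Sko16] tolerates switches to arbitrary distributions. A complete generator with small memory cannot tolerate many of them.

▶ **Proposition 1.** Let $2\le t\le n$ and $\epsilon<1/(8n)$. Suppose a productive generator is $\epsilon$-secure for all sources with independent samples whose distribution changes at most $t$ times. Then

$$s\ge\frac{(t-1)m}{2n}-O(\log n).$$

*Proof.* Fixing a window of $b=t-1$ samples to constants takes at most $t$ switches. So $\mathbf E\|e_W(X_W,\cdot)\|_1\le\epsilon$ for every interval $W$ of this length, and (7) fails. Lemma 3 then forces $m/\lceil n/b\rceil<\bar s+1$. Now use (2) and $\lceil n/b\rceil\le2n/b$. ◀

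At $t=\sqrt n$, every constant-rate generator therefore needs $\Omega(\sqrt n)$ bits of memory, however small its entropy estimator is.

## 6 Conclusion

In regime (3), under adaptive relabellings, the ratio of memory to security determines which entropy a one-pass TRNG can extract. At $s=2\lambda$ it is the collision entropy, and no estimator or health test can raise the rate. With more memory it is the Rényi entropy of order $s/(s-\lambda)$. For independent samples with half of the alphabet unused, the same rate is optimal up to an additive term that does not depend on the alphabet. The exact rate for independent samples remains open.
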